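# A Short Proof of the Polytope-Basis Cover Theorem for ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Mammadov and Ye turn a cover of a dataset by $n$ signed convex polytopes, with $m$ faces in total, into a ReLU classifier with hidden widths $m$ and $n$. Their proof goes through the volume formula for polytopes. We give a proof that uses only projection onto a hyperplane and the triangle inequality. It yields the same widths, and it also covers unbounded and lower-dimensional polytopes, where the volume argument does not apply. The printed theorem is false for arbitrary infinite classes, because it omits a stability condition on which its proof relies. We state this condition, which is automatic for finite data, and show that it is exactly what the original argument needs. For compact classes we also remove the condition, at the cost of a wider second layer.

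## 1. Introduction

Universal approximation theorems guarantee that some network separates two disjoint compact classes, but they do not say how its size depends on the shape of the data. Lee, Mammadov and Ye (2024), cited below as [LMY], describe that shape by a *polytope-basis cover*. Each polytope votes for or against the points it contains, and the vote determines the label. Their main theorem [LMY, Theorem 3.4] realizes this vote by a network with one neuron per face, followed by one neuron per polytope.

The work in their proof lies in approximating the indicator of one polytope. They cut the polytope into pyramids to obtain a volume identity, extend the identity to exterior points, and deduce that a certain network drops below its maximum outside the polytope. An extremal argument on an unbounded set then makes the drop uniform. This requires finite, positive volume. Yet their definition allows unbounded polytopes, and those in their image experiments are all unbounded, having fewer than 30 faces in dimension at least 784. This raises a question: *is there a direct argument that treats every polytope alike?*

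We give one. Pointing the neurons outward, a known device (An et al., 2017), makes the volume identity unnecessary. What remains is to show that a point which nearly satisfies the defining inequalities is near the polytope. This is the error bound of Hoffman (1952), which we prove from scratch by a short induction. Our contributions are as follows.

- **A short proof.** We prove the cover theorem with the original widths, for all polytopes (Theorem 3.4). The entire proof is Appendices B.1 and B.2. It uses no volumes, compactness, duality or cited results.
- **The precise statement.** Without a stability condition the theorem is false (Example 3.3). Our condition is the weakest under which the argument of [LMY] is valid (Proposition C.1), so we recover everything that argument establishes.
- **Compact classes.** The construction of [LMY] can fail on compact classes (Proposition C.2). As a supplement, we show that a sum of $2n+1$ such networks always succeeds (Theorem 3.5).

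## 2. Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$ and $\sigma(t)=\max\{0,t\}$. Norms and distances are Euclidean. For $A\subset\mathbb R^d$, the indicator function is $\mathbb 1_A$, and $\mathcal B_\varepsilon(A)=\{x:\operatorname{dist}(x,A)<\varepsilon\}$. A *dataset* $\mathcal X=\mathcal X_+\cup\mathcal X_-$ consists of two disjoint subsets of $\mathbb R^d$, called its classes.

**Definition 2.1.** A *convex polytope with $m$ faces* is a nonempty set
$$C=\{x\in\mathbb R^d:\ \ell_k(x)\le 0\text{ for all }k\in[m]\},\qquad \ell_k(x)=w_k^\top x+b_k .$$
Its *violation function* is $g_C=\sum_{k=1}^m\sigma(\ell_k)$.

Thus $g_C\ge0$, and $g_C$ vanishes exactly on $C$. The polytope may be unbounded or have empty interior, and the inequalities may be redundant or have $w_k=0$.

**Network architectures.** The symbol $d\xrightarrow{\sigma}d_1\xrightarrow{\sigma}d_2\to1$ denotes networks on $\mathbb R^d$ with ReLU hidden layers of widths $d_1,d_2$ and an affine output. Likewise, $d\xrightarrow{\sigma}d_1\to1$ has one hidden layer.

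**Definition 2.2** ([LMY]). An architecture is *feasible on $\mathcal X$* if one of its networks is positive on $\mathcal X_+$ and negative on $\mathcal X_-$.

## 3. Main Contributions

### 3.1 From Polytopes to Network Widths

We begin with a single polytope.

**Proposition 3.1** (Hoffman's bound). *For every convex polytope $C\subset\mathbb R^d$ there is $L>0$ such that*
$$\operatorname{dist}(x,C)\le L\,g_C(x)\qquad\text{for all }x\in\mathbb R^d.\tag{1}$$
*Consequently, for $\varepsilon>0$ and $M>L/\varepsilon$, the function $\mathcal T_C=\sigma(1-Mg_C)$ satisfies*
$$\mathbb 1_C\le\mathcal T_C\le\mathbb 1_{\mathcal B_\varepsilon(C)}.\tag{2}$$

*Proof sketch.* Project $x$ onto the hyperplane of a violated inequality, chosen so that the hyperplane meets $C$. This moves $x$ by $O(g_C(x))$ and leaves the same problem in one dimension fewer. The full proof is in Appendix B.1.

In particular, $1-Mg_C$ is a network $d\xrightarrow{\sigma}m\to1$ that equals $1$ on $C$ and is negative outside $\mathcal B_\varepsilon(C)$. This is the upper bound in [LMY, Proposition 3.1]. We now pass to several polytopes.

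**Definition 3.2.** Following [LMY], convex polytopes $P_1,\dots,P_{n_P},Q_1,\dots,Q_{n_Q}$ form a *polytope-basis cover* of $\mathcal X$ if
$$\sum_i\mathbb 1_{P_i}>\sum_j\mathbb 1_{Q_j}\ \text{ on }\mathcal X_+,\qquad \sum_i\mathbb 1_{P_i}\le\sum_j\mathbb 1_{Q_j}\ \text{ on }\mathcal X_- .$$
We call $x\in\mathcal X$ *$\varepsilon$-stable* if its inequality survives when the polytopes voting against its label are enlarged by $\varepsilon$:
$$
\begin{aligned}
\sum_i\mathbb 1_{P_i}(x)&>\sum_j\mathbb 1_{\mathcal B_\varepsilon(Q_j)}(x)&&\text{if }x\in\mathcal X_+,\\
\sum_i\mathbb 1_{\mathcal B_\varepsilon(P_i)}(x)&\le\sum_j\mathbb 1_{Q_j}(x)&&\text{if }x\in\mathcal X_- .
\end{aligned}\tag{3}
$$
The cover is *stable* if a single $\varepsilon>0$ serves for all $x\in\mathcal X$.

Polytopes are closed, so each data point is $\varepsilon$-stable for all small $\varepsilon$. Hence every cover of a finite dataset is stable. More generally, a cover is stable whenever the data avoid the shells $\mathcal B_\varepsilon(C)\setminus C$ of its polytopes for some $\varepsilon>0$.

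The statement in [LMY] does not mention stability, but the condition cannot simply be omitted.

**Example 3.3.** The interval $P_1=[-1,0]$ is a cover of $\mathcal X_+=[-1,0]$ and $\mathcal X_-=(0,1]$. No continuous function is positive on $\mathcal X_+$ and negative on $\mathcal X_-$, so no architecture is feasible.

It does not help to require closed classes at positive distance. The half-plane $P_1=\{x_2\le0\}$ is a cover of
$$\mathcal X_+=\{(2i,0):i=1,2,\dots\},\qquad\mathcal X_-=\{(2i+1,1/i):i=1,2,\dots\}.$$
A ReLU network is eventually affine along the positive horizontal axis. If it is positive on $\mathcal X_+$, it therefore eventually exceeds a positive constant on that axis. Being Lipschitz, it is then positive at $(2i+1,1/i)$ for large $i$.

**Theorem 3.4.** *Let $\mathcal X\subset\mathbb R^d$ be any dataset with a polytope-basis cover $P_1,\dots,P_{n_P},Q_1,\dots,Q_{n_Q}$ having $m$ faces in total. For every $\varepsilon>0$, some network with the architecture*
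$$d\xrightarrow{\sigma}m\xrightarrow{\sigma}(n_P+n_Q)\to1$$
*is at least $\frac12$ at every $\varepsilon$-stable point of $\mathcal X_+$ and at most $-\frac12$ at every $\varepsilon$-stable point of $\mathcal X_-$. In particular, this architecture is feasible on $\mathcal X$ whenever the cover is stable, and always when $\mathcal X$ is finite.*

The proof is in Appendix B.2. As in [LMY], the network is
$$\mathcal N=\sum_i\mathcal T_{P_i}-\sum_j\mathcal T_{Q_j}-\frac12 .\tag{4}$$
Here the first layer is just the given list of inequalities. Every nonzero weight of the second layer equals $-M$, and the output weights are $\pm1$.

### 3.2 Compact Classes without Stability

A cover of compact classes need not be stable, because a class may pass through a point where the boundaries of some $P_i$ and $Q_j$ cross. Summing copies of (4) with widely separated values of $M$ handles this case.

**Theorem 3.5.** *Suppose $\mathcal X_+$ and $\mathcal X_-$ are compact and have a polytope-basis cover by $n$ polytopes with $m$ faces in total. Then*
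$$d\xrightarrow{\sigma}m\xrightarrow{\sigma}(2n+1)n\to1$$
*is feasible on $\mathcal X$.*

The proof is in Appendix B.3. Theorem 3.4 does not depend on it.

## 4. Conclusion

The polytope-basis cover theorem follows from one inequality, and that inequality follows from projecting onto a hyperplane. The argument keeps the original widths and makes no distinction between bounded, unbounded and lower-dimensional polytopes.

**Limitations and future work.** We do not know whether $n$ second-layer neurons suffice for every unstable cover of compact classes. By Proposition C.2, the construction of [LMY] does not settle this either. The width lower bounds of [LMY], and their refinements for simplicial complexes and Betti numbers, are separate results that we do not treat.

## References

- Agmon, S. The relaxation method for linear inequalities. *Canadian Journal of Mathematics* 6:382–392, 1954.
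- An, S., Boussaid, F., and Bennamoun, M. How can deep rectifier networks achieve linear separability and preserve distances? *ICML*, PMLR 37:514–523, 2015.
- An, S., Boussaid, F., Bennamoun, M., and Sohel, F. Exploiting layerwise convexity of rectifier networks with sign constrained weights. arXiv:1711.05627, 2017.
- Hoffman, A. J. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49(4):263–265, 1952.
- Lee, Sangmin, and Ye, J. C. Data topology-dependent upper bounds of neural network widths. arXiv:2305.16375, 2023.
- [LMY] Lee, Sangmin, Mammadov, A., and Ye, J. C. Defining neural network architecture through polytope structures of datasets. *ICML*, PMLR 235:26789–26836, 2024. arXiv:2402.02407.
- Lee, Sangrock. NP-hardness of minimizing neurons in two-hidden-layer ReLU neural networks. arXiv:2610.11313, 2026.
- Liu, Y., and Yang, J. Two-layer random ReLU networks can separate disjoint classes. arXiv:2611.04211, 2026.
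- Motzkin, T. S., and Schoenberg, I. J. The relaxation method for linear inequalities. *Canadian Journal of Mathematics* 6:393–404, 1954.
- Peña, J., Vera, J., and Zuluaga, L. An algorithm to compute the Hoffman constant of a system of linear constraints. arXiv:1804.08418, 2018.

# Appendix

## A. Related Works

**Polytope covers.** Lee and Ye (2023) built networks from unions of polytopes and from differences of unions, using max pooling or a fourth layer. Signed covers, the architecture in Theorem 3.4 and the output layer (4) are due to [LMY].

**Networks that sum violations.** The function $1-Mg_C$ is not new. An et al. (2017, Section 3.2), continuing An et al. (2015), use it to separate finite sets, choosing $M$ from the smallest positive violation in the data. Networks of this form also occur in the algorithmic part of [LMY] (Theorem 3.7 and Appendix E.6), where they are rescaled to fit finite data. For finite data that choice of $M$ already suffices, and we claim no simplification of it.

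Sangrock Lee (2026) studies $\mathcal T_C$ for bounded $C$ under the name *frustum function*, and proves that it has compact support by excluding recession directions and minimizing over a sphere. Liu and Yang (2026, Theorem 2.1) use such neurons to separate unions of convex sets, with first-layer neurons indexed by pairs of sets from opposite classes.

**Error bounds.** Inequality (1) is due to Hoffman (1952). The usual proofs either take a nearest point and apply compactness to its normal cone, or use convex duality (see Peña et al., 2018). Projecting onto a violated hyperplane is the basic step of the relaxation method of Agmon (1954) and Motzkin and Schoenberg (1954). We know of no source for the induction in Appendix B.1, but we claim no priority for a proof of so classical a fact.

**Our contributions.** The induction replaces the volume, recession and compactness arguments above by one step that is valid for every polytope. We also identify the stability condition, give the counterexamples, and prove Theorem 3.5. The last of these uses the familiar device of pigeonholing over separated scales.

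## B. Proofs

### B.1 Proof of Proposition 3.1

Write $g=g_C$. This function is Lipschitz with constant $W=\sum_k\|w_k\|$. We prove (1) by induction on $d$. It is trivial if $d=0$ or $x\in C$.

Let $x\notin C$, and move along a segment from $x$ to a point of $C$. Once a defining inequality holds, it holds for the rest of the segment. Among the inequalities violated at $x$, let $\ell_k\le0$ be one that becomes true last. At that moment we are in $C$ and on the hyperplane $H_k=\{\ell_k=0\}$.

So $C\cap H_k$ is a nonempty polytope in $H_k\cong\mathbb R^{d-1}$. It is defined by the restricted inequalities, so its violation function is $g|_{H_k}$. By induction it satisfies (1) with a constant $L_k$ that depends only on $k$ and the inequalities.

Let $y$ be the orthogonal projection of $x$ onto $H_k$. Then $\|x-y\|=\ell_k(x)/\|w_k\|\le g(x)/\|w_k\|$, and hence
$$
\begin{aligned}
\operatorname{dist}(x,C)&\le\|x-y\|+L_k\,g(y)\\
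&\le\|x-y\|+L_k\bigl(g(x)+W\|x-y\|\bigr)
\le\Bigl(L_k+\frac{1+L_kW}{\|w_k\|}\Bigr)g(x).
\end{aligned}
$$
There are at most $m$ possible indices $k$, so (1) follows.

For (2), note that $0\le\mathcal T_C\le1$ everywhere and $\mathcal T_C=1$ on $C$. Outside $\mathcal B_\varepsilon(C)$, inequality (1) gives $Mg\ge M\varepsilon/L>1$, so $\mathcal T_C=0$. ∎

### B.2 Proof of Theorem 3.4

Choose $M$ so large that (2) holds for every polytope of the cover, and define $\mathcal N$ by (4). Its hidden layers consist of the $m$ neurons $\sigma(\ell_k)$ and the $n_P+n_Q$ neurons $\mathcal T_C$. By (2),
$$\sum_i\mathbb 1_{P_i}-\sum_j\mathbb 1_{\mathcal B_\varepsilon(Q_j)}\ \le\ \mathcal N+\frac12\ \le\ \sum_i\mathbb 1_{\mathcal B_\varepsilon(P_i)}-\sum_j\mathbb 1_{Q_j}.\tag{5}$$
By (3), the left side is a positive integer at $\varepsilon$-stable points of $\mathcal X_+$, and the right side is at most $0$ at $\varepsilon$-stable points of $\mathcal X_-$. ∎

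### B.3 Proof of Theorem 3.5

List the polytopes as $C_1,\dots,C_n$, with violation functions $g_j$. Put $a_j=1$ for the $P$'s and $a_j=-1$ for the $Q$'s. Then $f=\sum_ja_j\mathbb 1_{C_j}-\frac12$ is at least $\frac12$ on $\mathcal X_+$ and at most $-\frac12$ on $\mathcal X_-$.

**Step 1.** Fix $\delta>0$. We claim that, for all sufficiently small $\delta'>0$, every data point $x$ has a point $y$ in its own class such that, for all $j$,
$$g_j(x)\le\delta'\ \Rightarrow\ y\in C_j,\qquad g_j(x)\ge\delta\ \Rightarrow\ y\notin C_j.\tag{6}$$
For each class $Y$ and each pair $I,J\subset[n]$, minimize $\sum_{j\in I}g_j$ over the compact set $\{y\in Y:g_j(y)\ge\delta\text{ for all }j\in J\}$, provided it is nonempty. This gives finitely many minima. Let $n\delta'$ be smaller than all the positive ones.

Given $x\in Y$, take $I=\{j:g_j(x)\le\delta'\}$ and $J=\{j:g_j(x)\ge\delta\}$. The point $x$ shows that the corresponding minimum is at most $n\delta'$, so it is zero. A minimizer $y$ satisfies (6).

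**Step 2.** Put $K=2n+1$ and $\eta=1/(4nK)$. Starting from $\delta_1=1$, choose $0<\delta_{r+1}\le\eta\delta_r$ for $r\in[K]$ so that Step 1 applies to $(\delta,\delta')=(\delta_r,\delta_{r+1})$. Define
$$\mathcal N=\sum_{r=1}^K\Bigl(\sum_{j=1}^na_j\,\sigma(1-g_j/\delta_r)-\frac12\Bigr).$$
All summands share the same first layer, so the hidden widths are $m$ and $Kn$.

Fix a data point $x$, and let $y_r$ be given by (6) at scale $r$. Consider
$$e_{jr}=\bigl|\sigma(1-g_j(x)/\delta_r)-\mathbb 1_{C_j}(y_r)\bigr|\le1 .$$
This is $0$ if $g_j(x)\ge\delta_r$, and at most $\eta$ if $g_j(x)\le\delta_{r+1}$. For each $j$, at most one $r$ falls under neither case. Therefore
$$\Bigl|\mathcal N(x)-\sum_{r=1}^Kf(y_r)\Bigr|\le\sum_{j,r}e_{jr}\le n+nK\eta=n+\frac14<\frac K2 .$$
All the $y_r$ lie in the class of $x$. So $\sum_rf(y_r)$ is at least $K/2$ if $x\in\mathcal X_+$, and at most $-K/2$ if $x\in\mathcal X_-$. Thus $\mathcal N(x)$ has the required sign. ∎

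## C. Additional Propositions

These two results compare Theorem 3.4 with the original and are not used in its proof. The argument in [LMY, Appendix E.2] forms the sum (4) and relies only on property (2) of the summands. The first result identifies exactly what this yields.

**Proposition C.1.** *Fix a cover and $\varepsilon>0$. A data point $x$ is $\varepsilon$-stable if and only if (4) has the correct sign at $x$ for every choice of continuous functions $\mathcal T_C$ satisfying (2).*

*Proof.* Stability suffices by (5). For the converse, take $\mathcal T_C=\varphi_C(\operatorname{dist}(\cdot,C))$, where $\varphi_C:[0,\infty)\to[0,1]$ is continuous, equals $1$ at $0$, and vanishes on $[\varepsilon,\infty)$.

If $0<\operatorname{dist}(x,C)<\varepsilon$, we can choose $\mathcal T_C(x)$ to be either $0$ or $1$. Otherwise the two bounds in (2) agree at $x$. Hence either side of (5) can be attained at $x$, and a correct sign for every choice forces (3). ∎

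The second result concerns the particular networks of [LMY]. By their volume identity, these have the form (4) with
$$\mathcal T_C=\sigma\Bigl(1-M_C\sum_kA_k\,\sigma(\ell_k)\Bigr),\tag{7}$$
where $\|w_k\|=1$, $A_k$ is the $(d-1)$-dimensional volume of the $k$-th face, and $M_C>0$.

**Proposition C.2.** *There are disjoint compact classes in $\mathbb R^2$, with a cover by three rectangles, on which the network given by (4) and (7) fails for every choice of the constants $M_C$.*

*Proof.* Let
$$P_1=[-2,2]\times[-1,1],\qquad P_2=[0,2]^2,\qquad Q_1=[-1,1]\times[-2,2].$$
For $0\le s\le\frac12$, put $u_s=(1+s,1+2s)$ and $v_s=(-1-2s,-1-s)$. Let $\mathcal X_+$ consist of the points $u_s$, and let $\mathcal X_-$ consist of the points $v_s$ together with $z=(\frac12,\frac32)$.

The point $u_0$ lies in all three rectangles, and the other $u_s$ lie only in $P_2$. The point $v_0$ lies only in $P_1$ and $Q_1$, the other $v_s$ lie in no rectangle, and $z$ lies only in $P_2$ and $Q_1$. So the rectangles form a cover.

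All the data lie in $[-2,2]^2$. On this square, for some $\alpha,\beta>0$,
$$\mathcal T_{P_1}=\sigma\bigl(1-\alpha\,\sigma(|x_2|-1)\bigr),\qquad \mathcal T_{Q_1}=\sigma\bigl(1-\beta\,\sigma(|x_1|-1)\bigr).$$
Since $\mathcal N(z)=\sigma(1-\alpha/2)-\frac12$ must be negative, we need $\alpha>1$.

- If $\alpha\ge\beta$, then $s=1/(2\alpha)$ gives $\mathcal N(u_s)=\frac{\beta}{2\alpha}-\frac12\le0$.
- If $\beta>\alpha$, then $s=1/(2\beta)$ gives $\mathcal N(v_s)\ge\frac12-\frac{\alpha}{2\beta}>0$.

In both cases a data point is misclassified. ∎
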